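\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbf N}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sm}{\mathsf m}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\ts}{\theta_\star}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

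\begin{document}

\title[A sample size threshold for tempered asynchronous MCMC]
{A sharp sample size threshold for tempered asynchronous MCMC in sparse regression with Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Spike and slab priors, asynchronous Gibbs sampling, tempering, mixing in weak metrics, TAP free energy}

\begin{abstract}
We study linear regression with an i.i.d.\ Gaussian design and Gaussian noise of known variance, when the coefficients are drawn from the spike and slab prior used for inference. The sample size $n$, the dimension $p$ and the expected sparsity $s$ grow proportionally. We analyze a tempered variant of the asynchronous sampler of Atchad\'e and Wang, in which each inclusion indicator is drawn together with its coefficient. Suppose that the limit of $n/p$ exceeds an explicit constant $\alpha_c$. Then, at every fixed noise level and for large $p$, $O(\log(1/\epsilon))$ passes over the design give a draw that can be coupled with an exact posterior draw so that, on average, all but $\epsilon p$ coordinates are equal. A constant fraction of the coordinates, depending on $\epsilon$, can be updated at once from a single gradient. Conversely, if the limit of $n/p$ lies strictly between $s/p$ and $\alpha_c$, there is a noise level at which the sampler with blocks of linear size fails for every bounded number of passes. As $s/p\to0$, the threshold sample size is equivalent to $\sqrt{2/(\pi e)}\,s\log(p/s)$.
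\end{abstract}

\maketitle

\section{Introduction}

Spike and slab priors are a standard way to express uncertainty about which variables belong in a regression, and the resulting posteriors are usually explored by Markov chain Monte Carlo (MCMC). Atchad\'e and Wang \cite{AW} proposed to speed up the computation by updating $J$ inclusion indicators in parallel from one gradient. Their analysis of linear regression concerns the inclusion probabilities of the $s$ relevant variables. It requires a minimum signal strength and a sample size at least of order $(s^3+J^2)\log p$, and under these conditions the probabilities in question are close to one. They leave three suggestions open: taking $J$ proportional to $n$, tempering when data are scarce, and developing a mixing theory in metrics weaker than total variation. We show that these three ideas together carry MCMC down to a sharp sample size threshold, in a model where the posterior remains uncertain about a positive fraction of the variables.

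The model is
\begin{equation}\label{model}
Y=X\ts+\sigma\xi,\qquad \xi\sim\N(0,I_n),\qquad \ts\sim\mu^{\otimes p},\qquad \mu=(1-q)\delta_0+q\,\N(0,1),
\end{equation}
so that $s=qp$. Other slab variances reduce to this one by rescaling. The posterior is
\[
\Pi(d\theta)\propto\exp\Big(-\frac{|Y-X\theta|^2}{2\sigma^2}\Big)\mu^{\otimes p}(d\theta).
\]
We measure errors by the relative entropy per coordinate and by the Hamming transport distance
\[
\bar d(\nu,\pi)=\inf\ \frac1p\sum_{j=1}^p\PP(\theta_j\ne\theta_j'),
\]
where the infimum is over couplings of $\theta\sim\nu$ and $\theta'\sim\pi$. This distance controls the average error in the inclusion probabilities, and in the probabilities of all marginal credible sets.

\subsection{Main contributions}
All results assume \eqref{model}, an i.i.d.\ Gaussian design, and $n/p\to\alpha$ with $q$ and $\sigma$ fixed. Let $M(t)$ be the Bayes risk for estimating $\Theta\sim\mu$ under squared loss from the observation $t\Theta+\N(0,t)$, and put
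\begin{equation}\label{alphac}
\alpha_c(q)=\sup_{t>0}\ t^2|M'(t)|.
\end{equation}

If $\alpha>\alpha_c(q)$, then at every noise level, and for $p$ large, the sampler of Section~\ref{sec:algo} reaches $\bar d$-accuracy $\epsilon$ with $O(np\log(1/\epsilon))$ operations (Theorem~\ref{thm:main}). The block size can range from $J=1$, which is the ordinary Gibbs sampler, to a small multiple of $p$. No minimum signal strength is needed. The main step is a pair of entropy and transport inequalities for the posterior, valid up to explicit correction terms (Theorem~\ref{thm:ent}).

If $q<\alpha<\alpha_c(q)$, there is a noise level at which the sampler with $J$ proportional to $p$ fails for every bounded number of passes (Theorem~\ref{thm:lower}). As $q\to0$, the threshold $\alpha_c(q)p$ is about $0.484\,s\log(p/s)$ (Proposition~\ref{prop:ac}). For comparison, $\ell^1$ minimization needs about $2s\log(p/s)$ observations for noiseless recovery \cite{DT}.

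\subsection{Related work}
The mixing bounds of \cite{YWJ} for variable selection require the posterior to concentrate on one model. Polynomial time samplers that work at every signal strength are known for $n$ of order $s^3$ \cite{KSTZ1} and $s^{3/2}$ \cite{KSTZ2}, and \cite{LXC} reaches order $s$, each time up to logarithmic factors in $p$. These guarantees are in total variation. Because of the logarithmic factors, they do not cover proportional $n,p,s$. The analyses of asynchronous Gibbs sampling in \cite{DOR,DDJ} assume bounded total influence or Dobrushin's condition, whereas here each coordinate has $p-1$ interactions of order $p^{-1/2}$.

In the proportional regime, Montanari and Wu \cite{MW} sample the posterior when an auxiliary variable has a log-concave law. Fan et al.\ \cite{FKLLS} analyze Langevin dynamics on dimension-free time scales under a log-Sobolev assumption, which they verify under log-concavity, high noise or a large sample size. Approximate message passing (AMP) and the Thouless--Anderson--Palmer (TAP) free energy are known to compute posterior marginals \cite{CFLM}. Cui, Yu and Liu \cite{CYL} use AMP to drive a diffusion sampler up to the AMP threshold, for compactly supported priors. Their guarantee concerns a smoothed posterior, and their Wasserstein bound assumes that the posterior mean is Lipschitz. We know of no earlier convergence theorem for a Gibbs sampler, synchronous or not, that covers all $\alpha>\alpha_c$.

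The proof builds on several existing ideas. Stochastic localization is used to remove a quadratic interaction and to prove functional inequalities in \cite{EKZ,CE}. Weak functional inequalities are combined with annealing for spin glasses in \cite{HMRW,DLSS2,HLY}, and the inverse TAP Hessian is used along the localization path in \cite{DLSS1}. These are the closest works in method. Lemma~\ref{lem:convex} is a version, with side information, of the local convexity theorem of \cite{CFLM}, and it is proved by the method of \cite{Cel}. Lemma~\ref{lem:tap} is a TAP bound in the spirit of \cite{Sub,Bel}. Lemma~\ref{lem:amp} uses the area argument of \cite{DM}; see also \cite{CYL}. Theorem~\ref{thm:lower} is deduced from \cite{CMW,BKMMZ}.

\subsection{Outline}
Section~\ref{sec:algo} describes the sampler and Section~\ref{sec:theory} gives its guarantees. Section~\ref{sec:threshold} studies the threshold, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

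\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $X_j$ for the $j$-th column of $X$. For $x\in\R^p$ we set $\av{x}=p^{-1}\sum_jx_j$, with products and ratios inside $\av\cdot$ taken coordinatewise. The marginal of $\nu$ on a set $I$ of coordinates is $\nu_I$, and $\nu(f)=\int f\,d\nu$. Relative entropy is denoted by $\KL$. The entropy inequality is $\nu(f)\le\KL(\nu\|\pi)+\log\pi(e^f)$. The constants $c,C>0$ depend only on $(q,\alpha,\sigma)$ and may change from line to line. We write w.h.p.\ for ``with probability tending to one as $p\to\infty$''.

\section{The tempered asynchronous sampler}\label{sec:algo}

For $\lambda\in\R$ and $t\ge0$ let $\mu_{\lambda,t}(dx)=e^{\lambda x-tx^2/2-\Lambda(\lambda,t)}\mu(dx)$, where $\Lambda$ is the log-normalizer. Explicitly,
\begin{equation}\label{scalar}
\mu_{\lambda,t}=(1-\varpi)\delta_0+\varpi\,\N\Big(\frac{\lambda}{1+t},\frac1{1+t}\Big),\qquad
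\frac{\varpi}{1-\varpi}=\frac q{1-q}\,\frac{e^{\lambda^2/(2+2t)}}{\sqrt{1+t}} .
\end{equation}

We temper by adding noise to the response. Let $\beta=\sigma^{-2}$ and $b_i=i\beta/K$ for $0\le i\le K$. Set $Y_{b_K}=Y$, and for $i=K-1,\dots,1$ obtain $Y_{b_i}$ by adding independent $\N(0,(b_i^{-1}-b_{i+1}^{-1})I_n)$ noise to $Y_{b_{i+1}}$. In general $Y_b$ denotes a response from \eqref{model} with noise variance $1/b$, and $\Pi_b$ denotes the posterior given $(X,Y_b)$. Thus $\Pi_0=\mu^{\otimes p}$ and $\Pi_\beta=\Pi$. Every intermediate target is the posterior of a correctly specified model.

\begin{algorithm}[Tempered asynchronous sampler]\label{algo}
The inputs are the number $K$ of levels, the number $T\ge1$ of sweeps per level, and the block size $J$. Draw $\theta\sim\mu^{\otimes p}$. For $b=b_1,\dots,b_K$ in turn, perform the following two steps $\lceil Tp/J\rceil$ times.
\begin{description}
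\item[(STEP 1)] Choose a uniformly random set $\sJ\subseteq\{1,\dots,p\}$ of size $J$, and set $\theta_j=0$ for all $j\in\sJ$. Then compute $\lambda_j=bX_j^\top(Y_b-X\theta)$ for $j\in\sJ$.
\item[(STEP 2)] Independently for $j\in\sJ$, draw $\theta_j\sim\mu_{\lambda_j,\,b|X_j|^2}$.
\end{description}
Return $\theta$.
\end{algorithm}

As in Algorithm 2 of \cite{AW}, the block is removed from the model, one gradient is computed, and the block is redrawn with independent coordinates. Apart from tempering, there are two changes. The indicator $\mathbf 1\{\theta_j\neq0\}$ is drawn jointly with its coefficient, so there is no pseudo-prior and no refit step. Also, the quadratic term is the true curvature $b|X_j|^2$. For $J=1$ an iteration is an exact Gibbs update. For $J\ge2$ it ignores the interactions inside the block and need not preserve $\Pi_b$. If the residual is stored, an iteration costs $O(nJ)$ operations and the whole run costs $O(KTnp)$.

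\section{Approximate correctness}\label{sec:theory}

\begin{assumption}\label{H1}
The data follow \eqref{model}, with $X,\ts,\xi$ independent. The entries of $X\in\R^{n\times p}$ are i.i.d.\ $\N(0,1/p)$. The parameters $q\in(0,1)$ and $\sigma>0$ are fixed, and $n/p\to\alpha\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{H2}
For all $t>0$, we have $\ \min\big\{t,\ \alpha/(\sigma^2+M(t))\big\}^2\,|M'(t)|<\alpha$.
\end{assumption}

If $\alpha>\alpha_c(q)$, then H\ref{H2} holds for every $\sigma$. Its role is to exclude a phase transition, both along the tempering path and when extra Gaussian observations of $\ts$ are revealed. The price of asynchrony is measured by
\[
\varrho_J=\frac{J-1}{p}\,\log\frac{ep}{J}.
\]

\begin{theorem}\label{thm:main}
Assume H\ref{H1} and H\ref{H2}. There are an integer $K$ and constants $c,C>0$, depending only on $(q,\alpha,\sigma)$, and a sequence $\eta_p\to0$, with the following property. Let $\nu$ be the law of the output of Algorithm~\ref{algo} given $(X,Y_{b_1},\dots,Y_{b_K})$. W.h.p., for all $J$ and all $T\ge1$ with $T\varrho_J\le c$,
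\begin{equation}\label{main}
\frac1p\KL(\nu\|\Pi)+\bar d(\nu,\Pi)^2\le C\big(e^{-cT}+T\varrho_J\big)+\eta_p .
\end{equation}
For the same $J,T$ and every deterministic set $I$ of coordinates,
\begin{equation}\label{marg}
\E\,\|\nu_I-\Pi_I\|_{\mathrm{tv}}\le |I|\,\Big(C\big(e^{-cT}+T\varrho_J\big)+\eta_p\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Fix a small $\epsilon>0$ and let $p$ be large. Accuracy $\epsilon$ in $\bar d$ is reached with $T$ of order $\log(1/\epsilon)$ and any $J\le c\,p\,\epsilon^2/\log^2(1/\epsilon)$. With the largest such $J$, the number of iterations does not depend on $p$. The bound \eqref{marg} applies to the inclusion probability of each variable, whether or not that probability is close to $0$ or $1$.
\end{remark}

\subsection{An entropy inequality for the posterior}
For a target $\pi$ define
\[
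\mathcal E_J(\nu)=\KL(\nu\|\pi)-\binom pJ^{-1}\sum_{|\sJ|=J}\KL(\nu_{\sJ^c}\|\pi_{\sJ^c}),\qquad
\Ex(\nu)=\nu\Big[\Big(\log\frac{d\nu}{d\pi}-\varepsilon p\Big)_+\Big].
\]
The first quantity is the average entropy removed by an exact update of a block of size $J$. The second vanishes when $\nu\le e^{\varepsilon p}\pi$.

\begin{theorem}\label{thm:ent}
Assume H\ref{H1} and H\ref{H2}. There are $\varepsilon>0$ and $C\geq1$, depending only on $(q,\alpha,\sigma)$, such that the following holds for each fixed $b\in(0,\beta]$ and $\pi=\Pi_b$. W.h.p., for all $J$ and all $\nu$ with $\KL(\nu\|\pi)<\infty$,
\begin{align}
\KL(\nu\|\pi)&\le C\,\frac pJ\,\mathcal E_J(\nu)+3\,\Ex(\nu)+o(p),\label{ent}\\
\bar d(\nu,\pi)^2&\le \frac Cp\,\KL(\nu\|\pi)+o(1).\label{transport}
\end{align}
The $o(\cdot)$ terms are deterministic and do not depend on $\nu$ or $J$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ent}.\end{proof}

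Without its last two terms, \eqref{ent} would be the usual block factorization of entropy. Because of these terms, the proof needs no information about regions of posterior mass below $e^{-Cp\varepsilon}$, and it needs free energies only to leading order. Tempering keeps $\Ex(\nu)$ small, and the metric $\bar d$ is insensitive to the $o(p)$ term.

\section{The sample size threshold}\label{sec:threshold}

\begin{theorem}\label{thm:lower}
Let $q<\alpha<\alpha_c(q)$. There are $\sigma>0$ and $c>0$ such that the following holds under H\ref{H1}. For all fixed $K$, $T$ and $\kappa\in(0,1]$, the output law of Algorithm~\ref{algo} with $J=\lfloor\kappa p\rfloor$ satisfies $\liminf_{p\to\infty}\E\,\bar d(\nu,\Pi)\ge c$.
\end{theorem}

\begin{proposition}\label{prop:ac}
As $q\to0$, we have $\alpha_c(q)\sim\sqrt{2/(\pi e)}\;q\log(1/q)$.
\end{proposition}

Both results are proved in Appendix~\ref{app:threshold}. To combine Theorems~\ref{thm:main} and~\ref{thm:lower}, let $\alpha>q$ and $\alpha\ne\alpha_c(q)$. Then, with $J=\lfloor\kappa p\rfloor$,
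\[
\inf_{K,T,\kappa}\ \limsup_{p\to\infty}\ \E\,\bar d(\nu,\Pi)=0\ \text{ for every }\sigma>0
\qquad\Longleftrightarrow\qquad\alpha>\alpha_c(q).
\]

\section{Some concluding remarks}\label{sec:conclusion}

In the model H\ref{H1} and above $\alpha_c$, a Gibbs sampler needs only a bounded number of passes over the data to reach a given accuracy in $\bar d$, and it tolerates stale gradients on blocks of linear size. We have not proved convergence of the full law in total variation, nor convergence without tempering. Our constants are not explicit, and they may deteriorate as $\alpha\downarrow\alpha_c$ or $\sigma\downarrow0$. Correlated designs, misspecified priors and the stochastic gradient version of \cite{AW} are also outside the present analysis.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In all the appendices $p$ is large and we work on the event $\|X\|\le2+\sqrt\alpha$, which holds w.h.p. Set $L=1+\beta(2+\sqrt\alpha)^2$.

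\medskip\noindent\texttt{(a) Elementary bounds.}
Let $\sm(\lambda,t)$ and $v(\lambda,t)$ be the mean and variance of $\mu_{\lambda,t}$, and let $\kappa_3,\kappa_4$ be its third and fourth cumulants. By \eqref{scalar},
\begin{equation}\label{var}
(1+t)\,v=\varpi+\varpi(1-\varpi)\lambda^2/(1+t).
\end{equation}
So for $t$ in a bounded interval, $0<v_-\le v\le v_+<\infty$ uniformly in $\lambda$. Since $v=\partial_\lambda^2\Lambda$, the law $\mu_{\lambda,t}$ is sub-Gaussian about its mean with variance proxy $v_+$. Its central moments are therefore bounded, and $|\sm(\lambda,t)|\le v_+|\lambda|$.

For $g=(b,\gamma)$ in a bounded subset of $[0,\infty)^2$ and $h\in\R^p$, put
\[
A_g=bX^\top X+\gamma I,\qquad
\pi_{g,h}(d\theta)=\frac1{Z(g,h)}\,e^{h^\top\theta-\theta^\top A_g\theta/2}\,\mu^{\otimes p}(d\theta).
\]
Then $\Pi_b=\pi_{(b,0),h_0}$ with $h_0=bX^\top Y_b$, and $|h_0|\le C\sqrt p$ w.h.p. Jensen's inequality gives $\log Z\ge-Cp$. Hence, for any law $\rho$,
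\begin{equation}\label{mom}
\pi_{g,h}\big(e^{|\theta|^2/8}\big)\le e^{C(p+|h|^2)},\qquad
\rho(|\theta|^2)\le C(p+|h|^2)+8\,\KL(\rho\|\pi_{g,h}).
\end{equation}
If $|h|\le C\sqrt p$, $|g-g'|\le\eta\le1$ and $|h-h'|\le\eta\sqrt p$, then Jensen's inequality applied to the two normalizers gives
\begin{equation}\label{compare}
\Big|\log\frac{d\pi_{g',h'}}{d\pi_{g,h}}(\theta)\Big|\le C\eta\,(p+|\theta|^2).
\end{equation}
We also use the bound $\nu[(\log d\nu/d\pi)_+]\le\KL(\nu\|\pi)+1$.

\medskip\noindent\texttt{(b) One asynchronous step.}
Fix a level $b$ and let $\pi=\Pi_b$. Let $B$ be the off-diagonal part of $bX_\sJ^\top X_\sJ$. With probability at least $1-2e^{-u^2/2}$, the singular values of $\sqrt p\,X_\sJ$ are within $\sqrt J+u$ of $\sqrt n$. A union bound with $u^2=4J\log(ep/J)$ shows that w.h.p.\ $\|B\|^2\le C\varrho_J$ for all $J$ and $\sJ$. For $J=1$ this is trivial, as $B=0$.

Let $P$ be the product law in (STEP 2) and let $m$ be its mean. The exact conditional law $\pi(\cdot\,|\,\theta_{\sJ^c})$ is proportional to $e^{-\theta_\sJ^\top B\theta_\sJ/2}P$. With $x=\theta_\sJ-m$,
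\[
\KL\big(P\,\|\,\pi(\cdot\,|\,\theta_{\sJ^c})\big)=\log P\big(e^{-m^\top Bx-x^\top Bx/2}\big)
\le C\big(|Bm|^2+\|B\|_F^2\big)\le C\varrho_J\big(|\lambda_\sJ|^2+J\big).
\]
Here we used the Cauchy--Schwarz inequality and the Hanson--Wright bound $\log P(e^{-x^\top Bx})\le C\|B\|_F^2$. The latter holds for independent centered sub-Gaussian coordinates when $B$ has zero diagonal and small norm \cite{RV}, which is the case since $\varrho_J\le c$.

If $\theta$ is the state before the step, then $\lambda_\sJ=(h_0-bX^\top X\theta)_\sJ+bX_\sJ^\top X_\sJ\theta_\sJ$. The average of $|\lambda_\sJ|^2$ over $\sJ$ is thus at most $C(J/p)(p+|\theta|^2)$. Let $\nu_l$ be the law after $l$ steps at this level, let $H_l=\KL(\nu_l\|\pi)$, and let $e_l$ be the expectation of the divergence above when $\theta\sim\nu_l$. By \eqref{mom}, the chain rule and convexity,
\begin{equation}\label{step}
e_l\le C\varrho_J\frac Jp(p+H_l),\qquad H_{l+1}\le H_l-\mathcal E_J(\nu_l)+e_l .
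\end{equation}

\medskip\noindent\texttt{(c) One level.}
Let $N=\lceil Tp/J\rceil$. Since $\mathcal E_J\ge0$ and $T\varrho_J\le c$, \eqref{step} gives $p+H_l\le2(p+H_0)$ for $l\le N$. Hence $\sum_{l<N}e_l\le CT\varrho_J(p+H_0)$.

Compare the asynchronous path started from $\nu_0$ with the exact block Gibbs path started from $\pi$, where a path also records the blocks. The log-likelihood ratio is $\log d\nu_0/d\pi$ plus a second log-likelihood ratio whose mean is $\sum e_l$. The function $x\mapsto x(\log x-\varepsilon p)_+$ is convex, so the data processing inequality gives
\[
\Ex(\nu_l)\le\Ex(\nu_0)+CT\varrho_J(p+H_0)+1,\qquad l\le N .
\]
By \eqref{ent}, $\mathcal E_J(\nu_l)\ge\frac J{Cp}\big(H_l-3\Ex(\nu_l)-o(p)\big)$. Iterating \eqref{step} now yields
\begin{equation}\label{level}
H_N\le e^{-T/C}H_0+3\,\Ex(\nu_0)+CT\varrho_J(p+H_0)+o(p).
\end{equation}

\medskip\noindent\texttt{(d) Changing level.}
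Let $H^{(i)}$ be the relative entropy to $\Pi_{b_i}$ at the end of level $i$, with $H^{(0)}=0$. With the convention $b_0Y_{b_0}=0$, the difference $b_iY_{b_i}-b_{i-1}Y_{b_{i-1}}$ equals $(\beta/K)X\ts$ plus $\N(0,(\beta/K)I_n)$ noise. Its norm is at most $C\sqrt{p/K}$ w.h.p. By \eqref{compare},
\[
|\log d\Pi_{b_{i-1}}/d\Pi_{b_i}|\le C_1K^{-1/2}(p+|\theta|^2),
\]
where $C_1$ does not depend on $K$. By \eqref{mom} there is $C_2$ such that $\Pi_{b_{i-1}}\big(e^{(|\theta|^2-C_2p)_+/8}\big)\le2$. Choose $K$ so that $C_1K^{-1/2}(1+C_2)\le\varepsilon$. At the start of level $i$, the entropy inequality then gives
\[
H_0\le C(p+H^{(i-1)}),\qquad
\Ex(\nu_0)\le H^{(i-1)}+1+C_1\nu_0\big[(|\theta|^2-C_2p)_+\big]\le C(H^{(i-1)}+1).
\]
So \eqref{level} implies $H^{(i)}\le CH^{(i-1)}+C(e^{-T/C}+T\varrho_J)p+o(p)$. As $K$ is a constant, this proves the entropy bound in \eqref{main}. The bound on $\bar d$ follows from \eqref{transport}.

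By exchangeability of the coordinates, the left side of \eqref{marg} depends only on $|I|$. The average of $\|\nu_I-\Pi_I\|_{\mathrm{tv}}$ over all sets of that size is at most $|I|\,\bar d(\nu,\Pi)$. Since $\bar d\le1$, \eqref{marg} follows after enlarging $\eta_p$. \qed

\section{Proof of Theorem \ref{thm:ent}}\label{app:ent}

\noindent\texttt{(a) Localization.}
Let $W=LI-bX^\top X$, so that $I\preceq W\preceq LI$. Draw $\theta\sim\nu$ and an independent Brownian motion $(B_s)$ in $\R^p$. For times $s\in[0,1]$ set
\begin{equation}\label{path}
g_s=\big((1-s)b,\ sL\big),\qquad h_s=h_0+sW\theta+W^{1/2}B_s .
\end{equation}
Let $\nu_s$ be the law of $\theta$ given the path up to time $s$, with mean $a_s$ and covariance $\Sigma_s$. When $\nu=\pi$ this law is $\pi_s=\pi_{g_s,h_s}$. In general $d\nu_s/d\pi_s=f/\pi_s(f)$, where $f=d\nu/d\pi$. The measure $\pi_1$ is a product. Put
\[
\sD(\nu)=\E\,\KL(\nu_1\|\pi_1).
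\]
By the chain rule, $\KL(\nu\|\pi)=\mathsf K+\sD(\nu)$, where $\mathsf K\geq0$ is the relative entropy between the two laws of $h_1$. By data processing, $\KL(\nu_{\sJ^c}\|\pi_{\sJ^c})\le\mathsf K+\E\,\KL((\nu_1)_{\sJ^c}\|(\pi_1)_{\sJ^c})$. Han's inequality for the product $\pi_1$ bounds the average of the last term over $\sJ$ by $(1-J/p)\sD(\nu)$. Therefore
\begin{equation}\label{han}
\sD(\nu)\le\frac pJ\,\mathcal E_J(\nu),\qquad\sD(\nu)\le\KL(\nu\|\pi).
\end{equation}

We will follow the free energy functional
\[
\cF_{g,h}(\rho)=\KL(\rho\|\mu^{\otimes p})+\rho\big(\tfrac12\theta^\top A_g\theta-h^\top\theta\big)=\KL(\rho\|\pi_{g,h})-\log Z(g,h).
\]
The next result supplies a smooth substitute for $\log Z$. It is proved in Appendix~\ref{app:static}. Let $\cP=[0,\beta]\times[0,L]$.

\begin{proposition}\label{prop:static}
Assume H\ref{H1} and H\ref{H2}. There are $c,C$ and $\varepsilon_0\in(0,1)$ such that, w.h.p.\ over $X$, the following holds. There are a compact set $\cU\subset\cP\times\{|h|\le C\sqrt p\}$ and a continuous function $\Phi$ on a relative neighborhood of $\cU$, smooth where $b>0$, with these properties, where $m=\nabla_h\Phi$.
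\begin{enumerate}
\item For every $b\in(0,\beta]$, the path \eqref{path} with $\nu=\Pi_b$ stays in $\cU$ with probability at least $1-e^{-\varepsilon_0p}$ given $X$.
\item On $\cU$ we have $|\Phi|\le Cp$, $|m|\le C\sqrt p$ and $|m(g,h)-m(g,h')|\le C|h-h'|$. Where $b=0$, we have $\Phi=\log Z$.
\item Uniformly on $\cU\cap\{b>0\}$,
\[
2\partial_\gamma\Phi+|m|^2+\tr\nabla_h^2\Phi=o(p),\qquad
2\partial_b\Phi+|Xm|^2+\tr\big(X^\top X\nabla_h^2\Phi\big)=o(p).
\]
\item Uniformly on $\cU\cap\{b>0\}$, every law $\rho\le e^{\varepsilon_0p}\pi_{g,h}$, with mean $a$ and covariance $\Sigma$, satisfies
\[
\cF_{g,h}(\rho)+\Phi(g,h)\ge c\,|a-m(g,h)|^2-o(1)\big(p+\|\Sigma\|_F^2\big).
\]
\end{enumerate}
\end{proposition}

\noindent\texttt{(b) The main estimate.}
By (1) and Markov's inequality, w.h.p.\ the exit probability given $(X,Y_b)$ is at most $e^{-\varepsilon_0p/2}$ when $\nu=\pi$. Fix such data. In this paragraph and the next, suppose that $f\le e^{\varepsilon_0p/4}$.

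Let $S$ be the exit time from $\cU$, with $S=\infty$ if there is no exit. Then $\PP(S<\infty)\le e^{-\varepsilon_0p/4}$. Since $\pi_s(f)$ is the likelihood ratio of $h_s$, we have $\PP(\pi_s(f)\le e^{-\varepsilon_0p/2})\le e^{-\varepsilon_0p/2}$. So $\nu_s\le e^{\varepsilon_0p}\pi_s$ outside an event of exponentially small probability. By \eqref{mom}, $|\theta|$, $|a_s|$ and $|h_s|$ have fourth moments of order $p^2$. Also $\cF_{g_s,h_s}(\nu_s)\ge-|h_s||a_s|$. The exceptional events therefore contribute $o(1)$ to the estimates below.

For an innovation Brownian motion $\bar B$, the filtering equations are
\begin{equation}\label{filter}
dh_s=Wa_s\,ds+W^{1/2}d\bar B_s,\qquad da_s=\Sigma_sW^{1/2}d\bar B_s .
\end{equation}
The second equation and $W\succeq I$ give
\begin{equation}\label{pure}
\int_0^1\E\|\Sigma_s\|_F^2\,ds\le\E|a_1-a_0|^2\le Cp .
\end{equation}
Write $m_s=m(g_s,h_s)$ and define
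\[
e(s)=\E\big[\cF_{g_s,h_s}(\nu_s)+\Phi(g_{s\wedge S},h_{s\wedge S})\big],\qquad
\Delta(s)=\E\big[|a_s-m_s|^2\,\mathbf 1_{s<S}\big].
\]
With $I(\cdot\,;\cdot)$ denoting mutual information, the definition of $\cF$ gives
\[
\E\,\cF_{g_s,h_s}(\nu_s)=\cF_{g_0,h_0}(\nu)+I(\theta;h_s)-\tfrac s2\,\E\,\theta^\top W\theta .
\]
The I-MMSE formula \cite{GSV} states that $\frac d{ds}I(\theta;h_s)=\frac12\E(\theta-a_s)^\top W(\theta-a_s)$. So the left side has derivative $-\frac12\E\,a_s^\top Wa_s$. By It\^o's formula and (3), the drift of $\Phi(g_s,h_s)$ for $s<S\wedge1$ is $m_s^\top Wa_s-\frac12m_s^\top Wm_s+o(p)$. By (2), $e(1)=\sD(\nu)+o(1)$. Adding the two derivatives and integrating,
\begin{equation}\label{key}
e(s)=\sD(\nu)+\frac12\int_s^1\E\big[(a_u-m_u)^\top W(a_u-m_u)\mathbf 1_{u<S}\big]du+o(p).
\end{equation}
Property (4) bounds $e(s)$ from below, and we obtain
\[
c\,\Delta(s)\le\sD(\nu)+\frac L2\int_s^1\Delta(u)\,du+o(1)\big(p+\E\|\Sigma_s\|_F^2\big).
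\]
Gronwall's inequality and \eqref{pure} give
\begin{equation}\label{drift}
\int_0^1\Delta(s)\,ds\le C\,\sD(\nu)+o(p).
\end{equation}
Now $e(0)=\KL(\nu\|\pi)+(\Phi-\log Z)(g_0,h_0)$. Taking $\nu=\pi$ in \eqref{key} and \eqref{drift} shows that $(\Phi-\log Z)(g_0,h_0)=o(p)$. For general $\nu$ the same two relations then give
\begin{equation}\label{warm}
\KL(\nu\|\pi)\le C\,\sD(\nu)+o(p).
\end{equation}

\medskip\noindent\texttt{(c) Coupling.}
The first equation in \eqref{filter} has a drift that is smooth in $(s,h_s)$, so its solution is strong and unique. Drive it with the same $\bar B$ for $\nu$ and for $\pi$, and mark the second solution with primes. If neither path exits $\cU$, then (2) gives
\[
|h_s-h_s'|\le L\int_0^s\big(|a_u-m_u|+|a'_u-m'_u|+C|h_u-h'_u|\big)du .
\]
By Gronwall's inequality and \eqref{drift}, $\E[|h_1-h_1'|^2;\text{ no exit}]\le C\sD(\nu)+o(p)$.

Since $\pi_1$ is a product, Marton's inequality \cite{Mar} gives $\bar d(\nu_1,\pi_1)^2\le\KL(\nu_1\|\pi_1)/(2p)$. It also gives $\bar d(\pi_1,\pi_1')^2\le v_+|h_1-h_1'|^2/p$. As $\nu=\E\nu_1$, $\pi=\E\pi_1'$ and $\bar d$ is jointly convex,
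\begin{equation}\label{warm2}
\bar d(\nu,\pi)^2\le C\,\sD(\nu)/p+o(1).
\end{equation}

\medskip\noindent\texttt{(d) General $\nu$.}
Set $\varepsilon=\varepsilon_0/10$, $E=\{\log f\le2\varepsilon p\}$ and $w=\nu(E^c)$. Then
\[
\varepsilon p\,w\le\Ex(\nu)\le\KL(\nu\|\pi)+1 .
\]
If $w>1/2$, then $\KL(\nu\|\pi)\le\varepsilon p+\Ex(\nu)\le3\Ex(\nu)$, and \eqref{transport} holds because $\bar d\le1$.

Otherwise \eqref{warm} and \eqref{warm2} apply to $\tilde\nu=\nu(\cdot\,|E)$. We have
\[
\KL(\nu\|\pi)\le(1-w)\KL(\tilde\nu\|\pi)+2\Ex(\nu),\qquad(1-w)\sD(\tilde\nu)\le\sD(\nu)+\log2 .
\]
The second bound holds because revealing $\mathbf 1_E$ raises a conditional relative entropy by at most $\log2$. Together with \eqref{han}, these bounds prove \eqref{ent}. Finally, $\bar d(\nu,\pi)\le w+\bar d(\tilde\nu,\pi)$, which with \eqref{warm2} and \eqref{han} proves \eqref{transport}. \qed

\section{Proof of Proposition \ref{prop:static}}\label{app:static}

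\noindent\texttt{(a) The fixed point.}
We use the standard identities $M(t)=\E v$ and $M'(t)=-\E v^2$, where $v=v(t\Theta+\N(0,t),t)$. For $b\in[0,\beta]$ and $\gamma\ge0$, consider the equation
\begin{equation}\label{fp}
\tau=\frac{\alpha b}{1+bM(\tau+\gamma)} .
\end{equation}
At a solution, the derivative of the right side is $\chi=\tau^2|M'(\tau+\gamma)|/\alpha$. Applying H\ref{H2} with $t=\tau+\gamma$ gives $\chi<1$. So the solution $\tau(g)$ is unique and continuously differentiable in $g$, and $\sup_\cP\chi<1$. Put $V(g)=M(\tau(g)+\gamma)$.

\medskip\noindent\texttt{(b) The TAP functional.}
Parametrize $\mu_{\lambda,t}$ by $(m,t)$, where $m=\sm(\lambda,t)$, and set $G(m,t)=\lambda m-\Lambda(\lambda,t)-tm^2/2$. Then $G=\KL(\mu_{\lambda,t}\|\mu)+tv/2\ge0$, and
\[
G_m=\lambda-tm,\quad G_t=\frac v2,\quad G_{mm}=\frac1v-t,\quad G_{mt}=\frac{\kappa_3}{2v},\quad G_{tt}=\frac{\kappa_3^2}{4v}-\frac{\kappa_4+2v^2}4 .
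\]
For bounded $t$, the functions $v,\kappa_3,\kappa_4$ are Lipschitz in $(m,t)$, because their derivatives are polynomials in $1/v$ and the central moments.

For $b,\tau>0$ and $m\in\R^p$, define the following form of the TAP free energy of \cite{KMTZ}:
\[
F_{g,h}(m,\tau)=\sum_jG(m_j,\tau+\gamma)+\tfrac12m^\top A_gm-h^\top m+p\,\psi_b(\tau),
\]
where $\psi_b(\tau)=\frac\alpha2\big(\frac\tau{\alpha b}-1-\log\frac\tau{\alpha b}\big)$. For any $V\geq0$,
\begin{equation}\label{psi}
\tau=\frac{\alpha b}{1+bV}\quad\Longrightarrow\quad
\psi_b(\tau)=\frac\alpha2\log(1+bV)-\frac{\tau V}2,\qquad\partial_b\psi_b(\tau)=\frac{\alpha V}{2(1+bV)} .
\end{equation}
Distances, gradients and Hessians are taken in the coordinates $(m,\sqrt p\,\tau)$. From now on $v,\kappa_3,\kappa_4$ also denote the vectors of cumulants at $(m_j,\tau+\gamma)$. The equation $\partial_\tau F=0$ reads $\tau=\alpha b/(1+b\av v)$. The second derivative of $F/p$ in the direction $(u,u_0)\in\R^p\times\R$ of $(m,\tau)$ is
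\begin{equation}\label{hess}
Q=\Big\langle\frac{(u+u_0\kappa_3/2)^2}v\Big\rangle-\tau\av{u^2}+\frac bp|Xu|^2+u_0^2\Big(\frac\alpha{2\tau^2}-\frac{\av{\kappa_4+2v^2}}4\Big).
\end{equation}
It does not depend on $h$. Given $c>0$ and $\chi_1<1$, call $(m,\tau)$ \emph{stable} for $g$ if $\nabla^2F_{g,h}(m,\tau)\succeq cI$ and $\tau^2\av{v^2}\le\chi_1\alpha$. By \eqref{hess}, there is $\underline b\in(0,\beta/2)$ such that, for suitable constants, every point with $\tau\le2\alpha\underline b$ is stable for every $g\in\cP$ with $b>0$.

\medskip\noindent\texttt{(c) Message passing.}
Fix $g=(b,\gamma)$ with $b\in(0,\beta]$ and $\gamma\ge0$. With independent standard Gaussian vectors $\xi_1,\xi_2$, let
\begin{equation}\label{planted}
Y_b=X\ts+\xi_1/\sqrt b,\qquad y=\gamma\ts+\sqrt\gamma\,\xi_2,\qquad h=bX^\top Y_b+y .
\end{equation}
The posterior given $(X,Y_b,y)$ is $\pi_{g,h}$. Let $\bar\theta=\bar\theta(g,h)$ be its mean. Start from $m^0=\sm(y,\gamma)$, $V_0=M(\gamma)$ and $r^{-1}=0$, and iterate
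\begin{align*}
\tau_k&=\alpha b/(1+bV_k),& r^k&=Y_b-Xm^k+(\tau_{k-1}V_k/\alpha)\,r^{k-1},\\
V_{k+1}&=M(\tau_k+\gamma),& m^{k+1}&=\sm\big(\tau_k(m^k+X^\top r^k/\alpha)+y,\ \tau_k+\gamma\big).
\end{align*}
The sequence $V_k$ decreases strictly to $V(g)$, and $\tau_k\to\tau(g)$. Put
\[
d^k=\ts-m^k,\qquad\zeta^k=r^k-\xi_1/\sqrt b,\qquad z^k=X^\top r^k/\alpha-d^k .
\]
State evolution \cite[Theorem 1]{BMN} states that, for fixed $k$, the empirical laws of the rows of $(\ts,y,z^0,\dots,z^k)$ and of $(\xi_1,\zeta^0,\dots,\zeta^k)$ converge in probability in the Wasserstein distance $W_2$. In the limit, $(z^i)$ is centered Gaussian and independent of $(\ts,y)$, while $(\zeta^i)$ is centered Gaussian and independent of $\xi_1$. The covariances are $\E\zeta^i\zeta^l=\E d^id^l$ and $\E z^iz^l=(b^{-1}+\E d^id^l)/\alpha$. By induction,
\begin{equation}\label{se}
\E\,d^id^l=\E\,\zeta^i\zeta^l=V_{i\vee l},\qquad\E\,z^iz^l=1/\tau_{i\vee l}.
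\end{equation}
Indeed, the last identity makes $(\ts+z^k,y)$ sufficient for $\ts$ given the earlier iterates, so that $(m^k)$ is a martingale in the limit.

Write $\hat m=m^{k+1}$. For vectors, $x\approx x'$ means that $|x-x'|\le\eta_k\sqrt p$ w.h.p., where $\eta_k\to0$ is deterministic. For scalars we omit the factor $\sqrt p$.

We need five lemmas, which are proved in Section~\ref{sec:lemmas}. The first three concern the model \eqref{planted} with $g$ fixed.

\begin{lemma}\label{lem:amp}
We have $\nabla F_{g,h}(\hat m,\tau(g))\approx0$ and $p^{-1}\E[|\bar\theta-\hat m|^2\,|X]\approx0$. Moreover $p^{-1}\E[|\ts-\bar\theta|^2\,|X]\to V(g)$ in probability.
\end{lemma}

\begin{lemma}\label{lem:convex}
There are $c,R>0$ and $\chi_1<1$ such that, for each $g\in[\underline b,\beta]\times[0,L]$ and each large $k$, the following holds w.h.p. Every point within distance $2R\sqrt p$ of $(\hat m,\tau(g))$ is stable for every $g'\in\cP$ with $|g'-g|\le R$.
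\end{lemma}

\begin{lemma}\label{lem:global}
For each $\eta>0$ there is $\varepsilon_g\in(0,1)$ such that, w.h.p.\ over $X$, the following has probability at least $9/10$ given $X$. The measure $\pi_{g,h}$ gives mass at most $e^{-\varepsilon_gp}$ to each of the sets
\begin{equation}\label{badsets}
\big\{\theta:\ u^\top(\theta-\bar\theta)>\eta\sqrt p\big\}\ \ (|u|=1),\qquad
\big\{\theta:\ \big||\theta-\bar\theta|^2-pV(g)\big|>\eta p\big\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:tap}
Fix $C_1$. W.h.p.\ over $X$, the following holds uniformly over $g\in\cP$ with $b>0$, over $h$, and over laws $\rho$ with $\rho(|\theta|^2)\le C_1p$. If $\rho$ has mean $a$ and covariance $\Sigma$, and $\tau_\theta=\alpha b/(1+b|\theta-a|^2/p)$, then
\[
\cF_{g,h}(\rho)\ge\int F_{g,h}(a,\tau_\theta)\,\rho(d\theta)-o(1)\big(p+\|\Sigma\|_F^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:trace}
Fix $c>0$ and $\chi_1<1$. For $b\in[0,\beta]$ and $v\in[v_-,v_+]^p$, let $\tau=\alpha b/(1+b\av v)$ and $H=\mathrm{diag}(1/v)-\tau I+bX^\top X$. W.h.p.\ over $X$, uniformly over all $(b,v)$ with $H\succeq cI$ and $\tau^2\av{v^2}\le\chi_1\alpha$,
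\[
\tr H^{-1}=p\av v+o(p),\qquad\tr(X^\top XH^{-1})=\frac{p\,\alpha\av v}{1+b\av v}+o(p).
\]
\end{lemma}

We also need a transport bound. Let $P$ be a product of $O(p)$ factors, each equal to $\mu$ or $\N(0,1)$. Each factor has a finite square-exponential moment, so it satisfies $W_2^2\le C(\KL+\sqrt{\KL})$ by \cite{BV}. Coupling the coordinates one at a time and using the chain rule gives
\begin{equation}\label{T}
W_2^2(P',P)\le C\Big(\KL(P'\|P)+\sqrt{p\,\KL(P'\|P)}\Big).
\end{equation}
Apply this to $P$ conditioned on a set, as in \cite{Mar}. It shows that if $P(E)\ge1/2$, then the $\eta\sqrt p$-neighborhood of $E$ has probability at least $1-e^{-c(\eta)p}$, with $c(\eta)>0$.

\medskip\noindent\texttt{(d) Construction of $\Phi$.}
We will select a stable critical point $(m,\tau)$ of $F_{g,h}$ and set $\Phi(g,h)=-F_{g,h}(m,\tau)$.

Suppose first that $0<b\le2\underline b$. Every critical point has $\tau<\alpha b$. On $\R^p\times(0,\alpha b]$ the function $F$ is strongly convex, it tends to infinity as $\tau\to0$, and $\partial_\tau F>0$ at $\tau=\alpha b$. So there is exactly one critical point. It satisfies $|m|\le|h|/c$, since $\nabla_mF(0,\tau)=-h$. As $b\to0$, both $\tau$ and $\psi_b(\tau)$ tend to $0$, and $\Phi$ extends continuously to $\sum_j\Lambda(h_j,\gamma)=\log Z$. Let $\cU_0=\{b\le\underline b,\ |h|\le C_0\sqrt p\}$ with $C_0$ large.

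Now let $g\in[\underline b,\beta]\times[0,L]$, and fix a constant $\eta>0$ that is small in terms of $c$ and $R$. Call $h$ \emph{good} for $g$ if the following four conditions hold, where $o=(\bar\theta(g,h),\tau(g))$.
\begin{itemize}
\item $|h|\le C_0\sqrt p$.
\item The ball of radius $R\sqrt p$ about $o$ is stable for every $g'\in\cP$ with $|g'-g|\le R$.
\item $|\nabla F_{g,h}(o)|\le\eta\sqrt p$.
\item The sets \eqref{badsets} have $\pi_{g,h}$-mass at most $e^{-\varepsilon_gp}$.
\end{itemize}
The Hessian of $F$ is bounded for $\tau$ near $\tau(g)$. So Lemmas~\ref{lem:amp}--\ref{lem:global} show that, w.h.p.\ over $X$, the field \eqref{planted} is good with conditional probability at least $1/2$.

Take $\eta_g>0$ small in terms of $\eta$ and $\varepsilon_g$. Suppose that $h$ is good, $|g'-g|\le3\eta_g$ and $|h'-h|\le3\eta_g\sqrt p$. Then $|\nabla F_{g',h'}(o)|\le2\eta\sqrt p$. So $F_{g',h'}$ has exactly one critical point in the ball, and it lies within $2\eta\sqrt p/c$ of $o$. This is the point we select.

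By \eqref{mom}, \eqref{compare} and the Cauchy--Schwarz inequality, $\pi_{g',h'}(E)\le e^{C\eta_gp}\pi_{g,h}(E)^{1/2}$ for every set $E$. Hence any law $\rho\le e^{\varepsilon_gp/8}\pi_{g',h'}$ gives mass at most $e^{-\varepsilon_gp/4}$ to each set in \eqref{badsets}. It also has $\rho(|\theta|^2)\le Cp$. In the notation of Lemma~\ref{lem:tap} at $g'$, it follows that
\begin{equation}\label{inball}
|a-\bar\theta(g,h)|\le2\eta\sqrt p,\qquad\rho\big(|\tau_\theta-\tau(g)|>C\eta\big)\le e^{-\varepsilon_gp/4}.
\end{equation}
Taking $\rho=\pi_{g',h'}$, we see that the selected point is within $C\eta\sqrt p$ of $(\bar\theta(g',h'),\tau(g'))$. Two choices of $(g,h)$ therefore give critical points in a common stable ball, and these must coincide. So $\Phi$ is well defined. It is smooth by the implicit function theorem, and $\nabla_h\Phi=m$.

Cover $[\underline b,\beta]\times[0,L]$ by finitely many open discs with centers $g$ and radii $\eta_g^3$. Let $\cU$ be the union of $\cU_0$ and of the corresponding sets
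\[
\big\{(g',h'):\ g'\in\cP,\ |g'-g|\le2\eta_g^3,\ \ \mathrm{dist}(h',\{\text{fields good for }g\})\le\eta_g\sqrt p\big\}.
\]

\medskip\noindent\texttt{(e) Verification.}
For (1), we may take $\theta=\ts$ in \eqref{path}. Given $(X,\ts)$, we then have $h_s\sim\N(A_{g_s}\ts,A_{g_s})$, which is the law of the field \eqref{planted} at $g_s$. Suppose that $|g_s-g|\le\eta_g^3$ for a center $g$. Each of the following fails with exponentially small probability.
\begin{itemize}
\item The field \eqref{planted} at $g$ is within $\eta_g\sqrt p/3$ of a good field. This follows from \eqref{T}, since the field is Lipschitz in $(\ts,\xi_1,\xi_2)$.
\item The fields \eqref{planted} at $g$ and at $g_s$, built from the same $(\ts,\xi_1,\xi_2)$, differ by at most $C\eta_g^{3/2}\sqrt p\le\eta_g\sqrt p/3$.
\item Over a time interval of small constant length, $h_s$ moves by at most $\eta_g\sqrt p/3$.
\item $\sup_s|h_s|\le C_0\sqrt p$.
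\end{itemize}
A union bound over a finite grid of times proves (1), for some $\varepsilon_0\le\min_g\varepsilon_g/8$.

In (2), only the Lipschitz bound needs comment. If $|h-h'|\le\min_g\eta_g\sqrt p$, both critical points lie in one convex stable region, and strong convexity gives the bound. Otherwise it follows from $|m|\le C\sqrt p$.

For (3), differentiation at the critical point and \eqref{psi} give
\[
-2\partial_\gamma\Phi=|m|^2+p\av v,\qquad-2\partial_b\Phi=|Xm|^2+\frac{p\,\alpha\av v}{1+b\av v}.
\]
The matrix $\nabla_h^2\Phi$ is the $m$-block of $(\nabla^2F)^{-1}$, and $\nabla_m^2F$ is the matrix $H$ of Lemma~\ref{lem:trace}. So $\nabla_h^2\Phi-H^{-1}$ has rank at most one and norm at most $1/c$. Lemma~\ref{lem:trace} now gives (3).

For (4), apply Lemma~\ref{lem:tap}. When $(a,\tau_\theta)$ lies in the convex stable region around the critical point, we have $F(a,\tau_\theta)+\Phi\ge\frac c2|a-m|^2$. On $\cU_0$ this is always so. Elsewhere, by \eqref{inball}, it fails only with exponentially small $\rho$-probability, and then we use $F\ge-|h||a|\ge-Cp$. \qed

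\subsection{Technical lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Write $\tau=\tau(g)$ and $V=V(g)$, and put $d=\ts-\hat m$ and $w=\tau_k(z^k+d)$. By \eqref{se}, $\hat m\approx m^k$ and $r^k\approx r^{k-1}$. Since $1-\tau V/\alpha=1/(1+bV)$,
\begin{equation}\label{ampid}
X^\top r^k\approx\frac\alpha\tau\,w,\qquad Y_b-X\hat m\approx\frac{r^k}{1+bV},\qquad Xd\approx\frac{\zeta^k-\sqrt b\,V\xi_1}{1+bV}.
\end{equation}
Hence $\nabla_mF(\hat m,\tau_k)=w-bX^\top(Y_b-X\hat m)\approx0$. Also $\av v\approx V$, so that $p^{-1}\partial_\tau F\approx0$. This proves the first claim. The last relation in \eqref{ampid} gives $|Xd|^2/p\approx\alpha V/(1+bV)$. On the event $\|X\|\le2+\sqrt\alpha$, the iterates are Lipschitz in $(\ts,\xi_1,\xi_2)$, with a constant depending on $k$. So $|d|^2/p$ and $|Xd|^2/p$ are uniformly integrable.

Let $I_p(b,\gamma)=p^{-1}I(\ts;Y_b,y\,|X)$, with $X$ conditioned on that event. By the I-MMSE formula,
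\[
\partial_\gamma I_p=\frac{\E|\ts-\bar\theta|^2}{2p},\qquad\partial_bI_p=\frac{\E|X(\ts-\bar\theta)|^2}{2p}.
\]
Define $i(b,\gamma)=\frac12\int_0^{\tau(g)+\gamma}M+\psi_b(\tau(g))$. By \eqref{fp} and \eqref{psi}, $\partial_\gamma i=V/2$ and $\partial_bi=\alpha V/(2+2bV)$. Also $i(0+,\gamma)=I_p(0,\gamma)$. Since $\bar\theta$ minimizes both quadratic risks, comparison with $\hat m$ gives $\limsup\partial_\gamma I_p\le\partial_\gamma i$ and $\limsup\partial_bI_p\le\partial_bi$. These derivatives are bounded.

Integrating in $b$ gives $\limsup I_p\le i$. For $\gamma'>\gamma$, integrating in $\gamma$ gives
\[
I_p(b,\gamma)-i(b,\gamma)\ge I_p(b,\gamma')-i(b,\gamma')-o(1)\ge i(0+,\gamma')-i(b,\gamma')-o(1)\ge-\frac{\alpha\beta}{2\gamma'}-o(1),
\]
where we used $M(t)\le1/t$. Letting $\gamma'\to\infty$ shows that $I_p\to i$. As $I_p$ is concave in $\gamma$, we get $\liminf\partial_\gamma I_p\ge\partial_\gamma i$. Thus $\E|\ts-\bar\theta|^2/p\to V$.

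Given $X$, the risk of $\bar\theta$ is at most that of $\hat m$, which is $pV_{k+1}+o(p)$ in probability. So the bounded variable $p^{-1}\E[|\ts-\bar\theta|^2|X]$ is asymptotically at most $V$, and its mean tends to $V$. It therefore tends to $V$ in probability. Finally, $\E[|\bar\theta-\hat m|^2|X]$ is the difference of the two conditional risks.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Keep the notation $\tau,V,d,w$, and set $V_2=|M'(\tau+\gamma)|=\alpha\chi/\tau^2$. Normalize directions by $\av{u^2}+u_0^2=1$. On the region in the lemma, the vectors $v,\kappa_3,\kappa_4$ are within $CR\sqrt p$ of their values at $(\hat m,\tau_k+\gamma)$. Replacing the explicit $b$ and $\tau$ in \eqref{hess} by their values at $g$ changes $Q$ by $O(R)$. No constant in an $O(\cdot)$ below depends on $k$ or $g$.

\smallskip\emph{Step 1: conditioning.} Let $\cD$ be the span of $d^0,\dots,d^k$ and $\cR$ the span of $r^0,\dots,r^k$, with orthogonal projections $P_\cD$ and $P_\cR$. Condition on $\ts,\xi_1,\xi_2$ and on $Xd^l,X^\top r^l$ for $l\le k$. By Gaussian conditioning \cite{Bol}, $X$ is distributed as $\bar X+P_\cR^\perp\tilde XP_\cD^\perp$, where $\bar X=P_\cR X+P_\cR^\perp XP_\cD$ and $\tilde X$ is an independent copy of $X$.

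Define linear maps by $U_1d^l=\zeta^l$ and $U_2r^l=\alpha z^l$, extended by zero on $\cD^\perp$ and $\cR^\perp$. The covariance matrices in \eqref{se} are nonsingular, because $V_l$ is strictly decreasing. So \eqref{se} gives, in probability,
\[
U_1^\top U_1=\alpha P_\cD+o(1),\qquad U_2^\top U_2=P_\cR+o(1),\qquad U_1^\top r^l=\alpha d^l+o(\sqrt p).
\]
Since $X^\top r^l=\alpha z^l+\alpha d^l$ and $Xd^l-\zeta^l\in\cR$, we obtain $\bar X=U_1+U_2^\top+o(1)$ in operator norm.

\smallskip\emph{Step 2: Gaussian comparison.} We use Gordon's theorem \cite{Gor,TOH} in the following form. Consider a min-max, over compact index sets, of a continuous function plus a term $x^\top\mathsf Gu$. Here $\mathsf G$ is a standard Gaussian matrix, $u$ depends continuously on the minimizing index, and $x$ on the maximizing index. Replace this term by $|u|\,\mathsf g_1^\top x+|x|\,\mathsf g_2^\top u$, with independent standard Gaussian vectors $\mathsf g_1,\mathsf g_2$. Then each lower tail probability of the original min-max is at most twice that of the new one.

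We apply this after writing $b|Xu|^2\ge\max_{|x|\le C\sqrt p}\,(2x^\top Xu-|x|^2/b)$. The minimum is over $(u,u_0)$ and over the region in the lemma. Up to $o(p)$, the term $x^\top Xu$ becomes
\[
x^\top\hat u+(U_2x)^\top u+|P_\cR^\perp x|\,\mathsf g_2^\top u/\sqrt p,\qquad\text{where}\quad\hat u=U_1u+|P_\cD^\perp u|\,\mathsf g_1/\sqrt p .
\]
We have $|\hat u|^2=\alpha|u|^2+o(p)$. Let $e_1=r^k/|r^k|$. Write the component of $\hat u$ orthogonal to $e_1$ as $\sqrt p\,Ne_2$, with $N\ge0$ and $e_2$ a unit vector orthogonal to $e_1$. Put
\[
\Gamma=-\sqrt p\,U_2e_2-|P_\cR^\perp e_2|\,\mathsf g_2,\qquad a_1=\av{\Gamma u},\qquad a_2=\av{du}.
\]
Since $|r^k|^2/p\approx\alpha^2/\tau$, we have $N^2\approx\alpha\av{u^2}-\tau a_2^2$.

Take $x=\sqrt p\,(x_1e_1+x_2e_2)$ with $x_2\ge0$. By \eqref{ampid}, the new term divided by $p$ is $\approx x_1\av{wu}/\sqrt\tau+x_2(N-a_1)$. Optimizing over $x_1,x_2$, we see that it suffices to bound from below, by a positive constant,
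\begin{multline*}
\bar Q=\Big\langle\frac{(u+u_0\kappa_3/2)^2}v\Big\rangle-\tau\av{u^2}+\frac b\tau\av{wu}^2+b(N-a_1)_+^2\\
+u_0^2\Big(\frac\alpha{2\tau^2}-\frac{\av{\kappa_4+2v^2}}4\Big).
\end{multline*}

\smallskip\emph{Step 3: averages.} For fixed $k$, the vector $\Gamma$ is a combination of $z^0,\dots,z^k,\mathsf g_2$ with bounded coefficients. It satisfies $\av{\Gamma^2}\to1$ and $\av{\Gamma z^k}\to0$. So in the limiting empirical law, uniformly in $u$, $\Gamma$ is standard Gaussian and independent of $(\ts,y,z^k)$.

In that limit put $\lambda=\tau_k(\ts+z^k)$, so that $w=\lambda-\tau_k\hat m$. Given $(\lambda,y)$, the variable $d$ has mean $0$ and variance $v$. Gaussian integration by parts then gives $\E[w\phi(\lambda,y)]=\tau_k\E\,\partial_\lambda\phi$. We use this with $\phi=\kappa_3$ and with $\phi=vw$. At $(\hat m,\tau_k+\gamma)$ we obtain, in the sense of $\approx$,
\begin{gather*}
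\av{v\Gamma^2}=V,\qquad\av{v^2}=\av{v^2\Gamma^2}=\av{vd^2}=V_2,\\
\av{vd\Gamma}=\av{d\kappa_3}=\av{\Gamma\kappa_3}=\av{dvw}=\av{\Gamma vw}=0,\\
\av{w\kappa_3}=\tau\av{\kappa_4},\qquad\av{vw^2}=\tau V-\tau^2V_2+\tau^2\av{\kappa_4}.
\end{gather*}
The cumulants are bounded, and the limit laws of $d,w,\Gamma$ have bounded fourth moments. Truncating $d,w,\Gamma$ at level $R^{-1/4}$ shows that, for large $k$, these identities hold throughout the region with error $O(\sqrt R)$. In particular, the second condition of stability holds when $R$ is small.

\smallskip\emph{Step 4: positivity.} The function $a\mapsto b(N-a)_+^2+a^2/V$ is $(2/V)$-strongly convex. Its minimum is $\tau N^2/\alpha$, attained at $a=\tau VN/\alpha$. So
\[
b(N-a_1)_+^2\ge\tau\av{u^2}-\frac{\chi a_2^2}{V_2}-\frac{a_1^2}V+\frac{(a_1-\tau VN/\alpha)^2}V-O(\sqrt R).
\]
Also $\frac b\tau\av{wu}^2\ge-\frac{u_0}\tau\av{wu}-\frac{u_0^2}{4\tau b}$. Define $f$ and $f_0$ by
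\[
f=u+\frac{u_0}2\Big(\kappa_3-\frac{vw}\tau\Big)=\frac{a_1}V\,v\Gamma+\frac{a_2}{V_2}\,vd+f_0 .
\]
By Step 3, up to $O(\sqrt R)$,
\begin{gather*}
\Big\langle\frac{(u+u_0\kappa_3/2)^2}v\Big\rangle-\frac{u_0}\tau\av{wu}=\av{f^2/v}+\frac{u_0^2}4\Big(\av{\kappa_4}+V_2-\frac V\tau\Big),\\
\av{f^2/v}=\frac{a_1^2}V+\frac{a_2^2}{V_2}+\av{f_0^2/v}.
\end{gather*}
Adding these relations and using $V+1/b=\alpha/\tau$, we find
\[
\bar Q\ge\av{f_0^2/v}+(1-\chi)\Big(\frac{a_2^2}{V_2}+\frac{\alpha u_0^2}{4\tau^2}\Big)+\frac{(a_1-\tau VN/\alpha)^2}V-O(\sqrt R).
\]
Let $\iota$ be the sum of the nonnegative terms on the right, and suppose that $\iota\le1$. Up to $O(\sqrt\iota+\sqrt R)$, we then have $u_0=a_2=0$ and $u=a_1v\Gamma/V$ in mean square. To the same accuracy, $1=\av{u^2}=a_1^2V_2/V^2$, $N^2=\alpha$ and $a_1^2=\tau^2V^2/\alpha$. Together these give $\chi=1+O(\sqrt\iota+\sqrt R)$. Since $\sup_\cP\chi<1$, it follows that $\iota$, and hence $\bar Q$, exceeds a positive constant when $R$ is small.
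\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Condition on $X$, and write $\pi=\pi_{g,h}$ and $V=V(g)$. It suffices to treat a countable dense set of vectors $u$. Let $\mathcal B$ be the event that some set in \eqref{badsets} has $\pi$-mass above $e^{-\varepsilon_gp}$. On $\mathcal B$, let $E_h$ be the first such set, and let $\rho=\pi(\cdot\,|E_h)$, with mean $a$. Suppose that $\mathcal B$ has probability greater than $1/10$.

Let $\xi_3$ be a further standard Gaussian vector, and let $P$ be the law of $\omega=(\ts,\xi_1,\xi_2,\xi_3)$. Define $P'$ by
\[
\frac{dP'}{dP}=\frac{\mathbf 1_{\mathcal B}\,\mathbf 1\{\ts\in E_h\}}{P(\mathcal B)\,\pi(E_h)}\le10\,e^{\varepsilon_gp}.
\]
Under $P'$, the data are conditioned on $\mathcal B$, and $\ts\sim\rho$ given the data. By \eqref{T}, any function with $|\nabla f(\omega)|\le C'(\sqrt p+|\omega|)$ satisfies
\begin{equation}\label{transfer}
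|P'(f)-P(f)|\le CC'\varepsilon_g^{1/4}p .
\end{equation}
Fix $\eta'\in(0,1)$. We apply \eqref{transfer} to two functions.

The first is $f=\big||\ts-\hat m|^2-pV\big|$. By state evolution and Lemma~\ref{lem:amp}, we can choose $k$ so that, w.h.p.\ over $X$, $P(f)\le\eta'p$ and $P'(|\bar\theta-\hat m|^2)\le10P(|\bar\theta-\hat m|^2)\le\eta'^2p$. For small $\varepsilon_g$ this gives
\begin{equation}\label{norm}
P'\Big(\big||\ts-\bar\theta|^2-pV\big|\Big)\le C\eta'p .
\end{equation}

For the second, fix $\delta\in(0,1)$, and let $\pi^+$ be the posterior after the extra observation $y^+=\delta\ts+\sqrt\delta\,\xi_3$. Take
\[
f=\log\frac{d\pi^+}{d\pi}(\ts)=\ts^\top y^+-\frac\delta2|\ts|^2-\log\frac{Z((b,\gamma+\delta),h+y^+)}{Z(g,h)} .
\]
The gradient bound follows from \eqref{mom}. Here $P(f)$ is a conditional mutual information. By the I-MMSE formula and Lemma~\ref{lem:amp}, w.h.p.\ over $X$,
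\[
P(f)\ge\tfrac\delta2\,p\,\big(V(b,\gamma+\delta)-o(1)\big).
\]
On the other hand, $\pi\ge e^{-\varepsilon_gp}\rho$. So $P'(f)$ is at most $\varepsilon_gp$ plus the mean information that $y^+$ carries about a draw from $\rho$. Hence
\[
P'(f)\le\varepsilon_gp+\tfrac\delta2\,P'(\tr\Cov\rho).
\]
Choosing $\delta$ small and then $\varepsilon_g$ small, \eqref{transfer} gives $P'(\tr\Cov\rho)\ge p(V-\eta')$.

Since $P'(|\ts-\bar\theta|^2)=P'(\tr\Cov\rho)+P'(|a-\bar\theta|^2)$, \eqref{norm} now implies $P'(|a-\bar\theta|^2)\le C\eta'p$. But by the definition of $E_h$, $P'$-almost surely either $|a-\bar\theta|^2>\eta^2p$ or $\big||\ts-\bar\theta|^2-pV\big|>\eta p$. For small $\eta'$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tap}]
Put $x=\theta-a$ and $\bar t=L+\alpha\beta$. By \eqref{psi} and $n/p\to\alpha$, it suffices to prove, up to the stated error, that
\begin{multline}\label{goal}
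\KL(\rho\|\mu^{\otimes p})+\frac b2\,\rho(|Xx|^2)\\
\ge\rho\Big(\max_{0\le t\le\bar t}\Big[\sum_jG(a_j,t)-\frac t2|x|^2\Big]\Big)+\frac n2\,\rho\Big(\log\Big(1+\frac{b|x|^2}p\Big)\Big).
\end{multline}
With $\rho$ fixed, replace $(a,b)$ by the nearest point of a deterministic $1/p$-net of cardinality $e^{Cp\log p}$. This changes both sides by $O(1)$. Afterwards $\Sigma'=\rho(xx^\top)$ satisfies $\|\Sigma'\|_F\le\|\Sigma\|_F+1$. Also restrict $t$ to a regular grid of $N=\lceil p^{1/8}\rceil$ points, at a cost of $O(p/N)$.

Let $P$ be the uniform mixture, over this grid, of the products of tilted laws with parameters $(a_j,t)$. With $w_t=(G_m(a_j,t))_j$,
\[
\log\frac{dP}{d\mu^{\otimes p}}(\theta)\ge\max_t\Big[\sum_jG(a_j,t)-\frac t2|x|^2+w_t^\top x\Big]-\log N .
\]
Since $|w_t|\le C\sqrt p$, we have $\rho(\max_t|w_t^\top x|)\le C(Np\|\Sigma'\|_F)^{1/2}\le Cp^{-3/16}(p+\|\Sigma'\|_F^2)$.

The random variable
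\[
\mathcal Z(X)=\int e^{-b|Xx|^2/2}\big(1+b|x|^2/p\big)^{n/2}P(d\theta)
\]
has mean one, so $\PP(\mathcal Z\le2)\ge1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-p^{5/4}/2}$ there is $X_0$ with $\mathcal Z(X_0)\le2$ and $\|X-X_0\|_F\le p^{1/8}$. So w.h.p.\ such an $X_0$ exists for every point of the net. The entropy inequality gives
\[
\KL(\rho\|P)+\tfrac b2\,\rho(|X_0x|^2)\ge\tfrac n2\,\rho\big(\log(1+b|x|^2/p)\big)-\log2 .
\]
Finally,
\[
\big|\rho(|Xx|^2-|X_0x|^2)\big|\le\|X^\top X-X_0^\top X_0\|_F\|\Sigma'\|_F\le Cp^{1/4}\|\Sigma'\|_F\le Cp^{-1/4}\big(p+\|\Sigma'\|_F^2\big).
\]
Since $\KL(\rho\|\mu^{\otimes p})=\KL(\rho\|P)+\rho(\log dP/d\mu^{\otimes p})$, these bounds prove \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
For $\Im z>0$, let $s_p(z)=p^{-1}\tr(H-z)^{-1}$ and $u_p(z)=p^{-1}\tr[X^\top X(H-z)^{-1}]$. Consider first a deterministic sequence $(b,v)$ along which $b$ and the empirical law of $v$ converge. Let $\E$ denote integration against the limit law. By the Marchenko--Pastur theorem in the form of \cite{SB}, $s_p(z)\to s(z)$ in probability, where
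\begin{equation}\label{mp}
s=\E\frac{v}{1+\omega v},\qquad\omega(z)=\frac{\alpha b}{1+bs(z)}-\tau-z .
\end{equation}
For a row $x$ of $X$, the Sherman--Morrison formula gives $x^\top(H-z)^{-1}x=\ell/(1+b\ell)$, where $\ell=x^\top(H-bxx^\top-z)^{-1}x$. The matrix in $\ell$ is independent of $x$, so $\ell\to s$. Hence $u_p\to\alpha s/(1+bs)$.

We next allow $(b,v)$ to depend on $X$. On the convex set $\|X\|\le2+\sqrt\alpha$, the functions $s_p(z)$ and $u_p(z)$ are $C_zp^{-1/2}$-Lipschitz in $X$ for the Frobenius norm. They are also $C_z$-Lipschitz in $(b,v)$ for the supremum norm. By Gaussian concentration, a deviation of size $\eta$ has probability at most $Ce^{-c_z\eta^2p^2}$, whereas an $\eta$-net for $(b,v)$ has $e^{O(p)}$ points. By a diagonal argument there are events of probability tending to one on which, for each rational $z$, $s_p(z)$ and $u_p(z)$ are within $o(1)$ of deterministic values, uniformly in $(b,v)$.

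Take any sequence of matrices in these events, with $(b,v)$ as in the lemma. Pass to a subsequence along which $b$ and the law of $v$ converge. Since $H\succeq cI$, Vitali's theorem extends the convergence of $s_p$ and $u_p$ to all real $z\le0$. There $s(z)>0$, and \eqref{mp} holds whenever $\omega(z)\ge0$. In that case $z=\phi(\omega(z))$, where
\[
\phi(\omega)=\frac{\alpha b}{1+b\,\E[v/(1+\omega v)]}-\tau-\omega .
\]
The function $\phi$ is concave on $[0,\infty)$, because a harmonic mean of positive affine functions is concave. Moreover $\phi(0)=0$ and $\phi'(0)=\tau^2\E v^2/\alpha-1<0$. So $\phi<0$ on $(0,\infty)$.

Now $\omega(z)\to\infty$ as $z\to-\infty$, and $\omega$ cannot vanish at a point $z<0$, since $\phi(0)=0$. By continuity $\omega(0)\ge0$, and then $\phi(\omega(0))=0$ forces $\omega(0)=0$. Thus $s(0)=\E v$, which gives both claims.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:ac}}\label{app:threshold}

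\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\gamma=0$ and $\sigma^{-2}=b$. Let $\tau_-(b)$ be the smallest solution of \eqref{fp}, and put $V_-=M(\tau_-)$. The AMP recursion converges to this solution, and \eqref{ampid} holds with $(\tau_-,V_-)$ without H\ref{H2}. We use two published results.

The first is the replica formula \cite{RP,BKMMZ}:
\[
\frac1pI(\ts;Y_b\,|X)\to\min_{\tau>0}\ i_b(\tau),\qquad i_b(\tau)=\frac12\int_0^\tau M+\psi_b(\tau).
\]
The second concerns first order methods. Such a method performs a bounded number of multiplications by $X$ and $X^\top$, interleaved with coordinatewise Lipschitz maps of the earlier iterates, of $Y$, and of independent i.i.d.\ seeds. By \cite{CMW}, the empirical laws of its iterates converge in $W_2$, and its output $\hat\theta$ satisfies $|\hat\theta-\ts|^2/p\ge V_--o(1)$ in probability.

\smallskip\emph{Step 1: a noise level at which AMP is suboptimal.} Put $\phi(\tau)=\alpha/\tau-M(\tau)$. Then $2i_b'=1/b-\phi$, and $\tau_-(b)$ is the first point where $\phi=1/b$. Since $\tau M(\tau)\to q$ as $\tau\to\infty$ \cite{WV}, we have $\phi(\tau)\sim(\alpha-q)/\tau$. We claim that $\tau_-(b)$ fails to minimize $i_b$ for all $b$ in some interval.

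If $\phi$ has a zero, then $\tau_-$ is bounded. But $\int^\infty\phi=\infty$, so the minimizers of $i_b$ tend to infinity with $b$, and the claim follows. Otherwise $\phi>0$. Since $\alpha<\alpha_c$, there is $\tau_1$ with $\phi'(\tau_1)>0$. Define $b_*$ by $1/b_*=\min_{(0,\tau_1]}\phi$, so that $1/b_*<\phi(\tau_1)$. Then $i_{b_*}(\tau_1)<i_{b_*}(\tau_-(b_*))$. As $\tau_-$ is left-continuous, this inequality persists for $b$ slightly below $b_*$.

Choose $b$ in the interval at which the concave limit $b\mapsto\min i_b$ is differentiable. By \eqref{psi} its derivative is $\alpha V/(2+2bV)$, where $V=M(\tau)<V_-$ and $\tau$ is a minimizer. By concavity and the I-MMSE formula, $\E|X(\ts-\bar\theta)|^2/p\to\alpha V/(1+bV)$. The corresponding limit for $\hat m$ is $\alpha V_-/(1+bV_-)$, which is larger. So $\E|\bar\theta-\hat m|^2/p$ stays bounded away from zero as $p\to\infty$ and then $k\to\infty$. This quantity is the difference of the two estimation risks. Therefore
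\[
V_*:=\limsup_{p\to\infty}\E|\ts-\bar\theta|^2/p<V_- .
\]

\smallskip\emph{Step 2: the sampler is a limit of first order methods.} Call a vector computable if, for each $\eta>0$, it is w.h.p.\ within $\eta\sqrt p$ of the output of a first order method. The lower bound $V_-$ extends to computable vectors. The class is closed under multiplication by $X$ and $X^\top$. It is also closed under coordinatewise continuous maps of at most linear growth. Indeed, joint empirical laws converge in $W_2$, and such a map can be approximated by Lipschitz maps in $L^2$ of the limit law.

The vectors $Y_{b_i}$ and $(|X_j|^2)_j$ are computable. So is the indicator of a block, if we take the block to consist of the $J$ smallest of $p$ uniform seeds. The law $\mu_{\lambda,t}$ has full support and is uniformly sub-Gaussian. So, for bounded $t$, its quantile transform of a Gaussian seed is a continuous function of $(\lambda,t)$ and the seed, with linear growth. Algorithm~\ref{algo} makes a bounded number of iterations, and its output is therefore computable.

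\smallskip\emph{Step 3: conclusion.} Run the algorithm $N$ times independently on the same augmented data. Clip the outputs to $[-A,A]$ and let $\hat\theta$ be their average. Then $\hat\theta$ is computable, and the triangle inequality gives
\[
\sqrt{V_-}\le\sqrt{V_*}+\big(\E(|\Theta|-A)_+^2\big)^{1/2}+2A\Big(\liminf_{p\to\infty}\E\,\bar d(\nu,\Pi)\Big)^{1/2}+\frac A{\sqrt N}.
\]
Fix $A$ large and let $N\to\infty$. The resulting lower bound does not depend on $K$, $T$ or $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ac}]
Let $\lambda=t\Theta+\N(0,t)$ and $x=\lambda/\sqrt{1+t}$. Given $\Theta\ne0$, we have $x\sim\N(0,t)$. By \eqref{scalar}, $\varpi=\PP(\Theta\ne0\,|\,\lambda)$ is the logistic function of
\[
z=\frac{x^2-x_0^2}2,\qquad\text{where}\quad x_0^2=2\log\frac{1-q}q+\log(1+t).
\]
We have $\E\varpi^2\le q$ and $\E[\varpi^2(1-\varpi)^2x^4]=q\,\mathcal I(t)$, where, with $\varphi$ the standard Gaussian density and $x>0$,
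\[
\mathcal I(t)=\E\big[\varpi(1-\varpi)^2x^4\,\big|\,\Theta\neq0\big]=2\int_{-x_0^2/2}^\infty x^2\,\frac x{\sqrt t}\,\varphi\Big(\frac x{\sqrt t}\Big)\,\varpi(1-\varpi)^2\,dz .
\]
By \eqref{var} and $|M'|=\E v^2$,
\[
\Big(\frac t{1+t}\Big)^2q\,\mathcal I(t)\le t^2|M'(t)|\le q\big(1+\sqrt{\mathcal I(t)}\big)^2 .
\]
Now $\int_\R\varpi(1-\varpi)^2dz=1/2$, and $u\varphi(u)\le\min\{\varphi(1),u\}$ for $u\ge0$. Hence $\mathcal I(t)\le\varphi(1)x_0^2+C$ and $\mathcal I(t)\le C(1+x_0)^3/\sqrt t$, with an absolute constant $C$. Use the first bound for $t\le\log^4(1/q)$ and the second for larger $t$. This gives $\sup_t\mathcal I(t)\le(2\varphi(1)+o(1))\log(1/q)$.

At $t=2\log(1/q)$ we have $x_0^2\sim t$, and dominated convergence gives $\mathcal I(t)\sim\varphi(1)\,t$. Since $2\varphi(1)=\sqrt{2/(\pi e)}$, the result follows.
\end{proof}

\end{document}
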